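# The value of repeated trials in estimating the fraction of variance explained from square-root spike counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of a neuron's tuning explained by a model, $r^2_{\rm ER}$, can be computed on square-root spike counts once their trial-to-trial variance is estimated. If the form of the noise is already known, is anything gained by repeating stimuli? We answer this for independent counts made of a Poisson number of bursts with a known size distribution. Error is measured in the worst case over tuning curves whose dynamic range is bounded below and whose average count is bounded by a sufficiently large constant.

For Poisson counts, an exactly unbiased replacement for the customary variance 1/4 gives the optimal mean squared error, of order $1/m$, from $m$ unrepeated stimuli. For geometric bursts with Fano factor $F>1$, we find the minimax error up to constant factors for every randomly assigned, non-adaptive design that shows at least half the stimuli at most twice. Apart from logarithms, it is $m^{-(F+1)/(2F)}$ without repeats. Showing $k$ stimuli twice gains nothing until $k$ passes about $\sqrt m$, and then gives $m^{-1/F}k^{-(1-1/F)}$. For any burst distribution that allows single spikes and has an exponential moment, omitting repeats costs a power of $m$ exactly when some burst size is even.

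## Author summary

An experiment can spend its trials on new stimuli or on repeats, and repeats are often included only to measure noise. It is natural to expect that knowing how noise depends on firing rate would make them unnecessary. On the square-root scale this is true of a Poisson neuron, but it can fail for a neuron that fires in bursts. For a simple bursting model, we calculate how much a schedule of repeats improves worst-case accuracy and construct an estimator that achieves the improvement.

## Introduction

Noise lowers the correlation between a neuron's responses and even a perfect model. The usual corrections measure that noise from replicated recordings [1–3], and recent work analyzes their accuracy [4]. Pospisil and Bair [5] gave an estimator of $r^2_{\rm ER}$, the squared correlation between a model and the expected response, that can also be used without repeats. They take square roots of the counts to stabilize the variance and allow an assumed value to be supplied for it, such as 1/4 for Poisson spiking. This is the main respect in which their estimator extends that of Haefner and Cumming [2].

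Their proposal raises a question that appears not to have been studied: **what is a repeated trial worth when the noise distribution is known as a function of the firing rate?** On the untransformed scale, the average noise variance is simply the Fano factor times the average count, so repeats are not needed to estimate it. The square root, however, stabilizes variance only approximately [6, 7]. What remains depends on the unknown rate for each stimulus, and each rate may have been observed just once.

We show that a single Poisson count carries just enough information to remove this dependence exactly. Geometric bursting, however slight, destroys that property, and no estimator can make up the loss. Our main result gives the exact order of the best achievable error as a function of the number of presentations of each stimulus.

## Results

We first define the estimation problem and explain the source of its difficulty. We then treat Poisson counts, geometric bursts and general bursts. All proofs are in Materials and methods.

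### The estimation problem

On each presentation of stimulus $i=1,\dots,m$, a neuron emits a Poisson number of bursts with unknown mean $\lambda_i\ge0$. A burst contains $j\ge1$ spikes with known probability $b_j$. Bursts and trials are independent. We assume that $b_1>0$ and that $B(z)=\sum_j b_jz^j$ has radius of convergence greater than 1. A spike count $Y$ at rate $\lambda$ satisfies

$$\mathrm E_\lambda z^Y=e^{-\lambda S(z)},\qquad S(z)=1-B(z),\quad |z|\le1. \tag{1}$$

Its Fano factor $F=\mathrm{Var}\,Y/\mathrm EY$ does not depend on $\lambda$. This is the linear mean–variance relationship for which the square root is recommended in [5].

Let $\mu(\lambda)=\mathrm E_\lambda\sqrt Y$, $V(\lambda)=\mathrm{Var}_\lambda\sqrt Y$ and $\mu_i=\mu(\lambda_i)$. The fixed model predictions are standardized so that $\sum\nu_i=0$ and $\sum\nu_i^2=m$. Define

$$\kappa=\frac1m\sum_i\nu_i\mu_i,\qquad d^2=\frac1m\sum_i(\mu_i-\bar\mu)^2,\qquad \sigma^2=\frac1m\sum_iV(\lambda_i),\qquad r^2_{\rm ER}=\frac{\kappa^2}{d^2}.$$

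A *design* is a list of presentation numbers $n_1,\dots,n_m\ge1$, assigned to the stimuli by a uniformly random permutation. Its minimax risk is

$$R=\inf_{\hat r^2}\ \sup_{\lambda\in\mathcal C}\ \mathrm E(\hat r^2-r^2_{\rm ER})^2,\qquad \mathcal C=\Big\{\lambda:\ d^2\ge d_0^2,\ \ \frac1m\sum_i\mathrm E_{\lambda_i}Y\le M\Big\}.$$

Throughout, $d_0>0$ is fixed, $M$ is fixed and sufficiently large given $B$ and $d_0$, and $m$ is sufficiently large. The notation $\asymp$ means equality up to factors that depend only on $B,d_0,M$. In particular, these factors do not depend on the model predictions or the design.

All our upper bounds use the estimator of [5] with a new estimate of $\sigma^2$. Let $Y_i$ be the first count for stimulus $i$, $X_i=\sqrt{Y_i}$ and $\hat\kappa=m^{-1}\sum\nu_iX_i$. The estimator is

$$\hat r^2_{\rm ER}=\frac{\hat\kappa^2-\hat\sigma^2/m}{\bar Y-\bar X^2-(1-1/m)\hat\sigma^2}, \tag{2}$$

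truncated to $[0,1]$ and set to zero if the denominator vanishes.

### Why the square root creates a need for repeats

The function $\mu(\lambda)$ is a mixture of the functions $1-e^{-\lambda s}$ over $0<s<1$. The variance involves $\mu(\lambda)^2$, and hence exponents up to $s=2$. By Eq 1, one count gives a bounded unbiased estimate of $e^{-\lambda s}$ whenever $s$ belongs to

$$K=\{S(z):|z|\le1\}.$$

For Poisson spiking $S(-1)=2$, so the parity of the count just reaches the largest exponent required. A burst of even size leaves parity unchanged, and $K$ then stops short of 2. The missing exponents must be obtained by extrapolation or from repeats.

### Poisson counts need no repeats

**Theorem 1.** *Let the counts be Poisson, and let each stimulus be shown once. The function*

$$v(y)=y-\sum_{\substack{i,j\ge1\\ i+j\le y}}(-1)^{y-i-j}\frac{y!\,\sqrt{ij}}{i!\,j!\,(y-i-j)!} \tag{3}$$

*is bounded and satisfies $\mathrm E_\lambda v(Y)=V(\lambda)$ for every $\lambda$. With $\hat\sigma^2=m^{-1}\sum v(Y_i)$, Eq 2 attains the minimax order $R\asymp1/m$.*

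The correction amounts to replacing 1/4 by the average of a lookup table:

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $v(y)$ | 0 | 1 | 0 | 0.515 | 0.085 | 0.439 | 0.113 |

The difference matters at ordinary spike counts. Suppose half the stimuli have $\lambda=1$ and half have $\lambda=3$, so that $d^2\approx0.184$ and $\sigma^2\approx0.371$. With $\hat\sigma^2=1/4$, the score of a perfect model converges to $d^2/(d^2+\sigma^2-1/4)\approx0.60$. With Eq 3 it converges to 1.

### The value of repeats for a bursting neuron

Now let burst sizes be geometric, $b_j=(1-p)p^{j-1}$ with $0<p<1$. The Fano factor $F=(1+p)/(1-p)$ can take any value above 1. The design affects the risk through a single number.

**Theorem 2.** *Assume geometric bursts and a design in which at least half of the $n_l$ are at most 2. Let $T$ be the largest number in $[1,m/\log m]$ for which*

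$$\sum_{l:\,n_l\ge2}T^{\,1-1/n_l}\le m, \tag{4}$$

*and put $\ell=2+\log T$. Then*

$$R\asymp\frac{T^{(F-1)/(2F)}}{m\,(\ell\log\ell)^2}. \tag{5}$$

*This order is attained by Eq 2 with an explicit estimator of $\sigma^2$, which is exactly unbiased when $T<m/\log m$.*

The condition on the design only excludes experiments so heavily replicated that their error could fall below order $1/m$. The remaining stimuli may be repeated any number of times.

**No repeats.** Here $T=m/\log m$, and

$$R\asymp m^{-\frac{F+1}{2F}}(\log m)^{-2-\frac{F-1}{2F}}(\log\log m)^{-2}.$$

The exponent is below 1 for every $F>1$ and tends to 1/2 as bursting increases.

**A repeated subset.** If $k$ stimuli are shown $n\ge2$ times and the rest once, then

$$T=\min\{(m/k)^{n/(n-1)},\ m/\log m\}.$$

The repeats do not improve the order of the risk until $k$ exceeds $m^{1/n}(\log m)^{1-1/n}$. For $n=2$ and $k$ beyond this threshold, the effective sample size is the weighted geometric mean $m^{1/F}k^{1-1/F}$, apart from logarithms. When $k\ll m$, this is much larger than the $k$ on which the usual sample variance is based.

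**Allocation of repeats.** For $F=2$, omitting logarithms, Eq 5 gives:

| Design | Risk |
|---|---|
| No repeats | $m^{-3/4}$ |
| $9\sqrt m$ stimuli shown twice | $m^{-3/4}$ |
| $\sqrt m$ stimuli shown ten times | $m^{-31/36}$ |
| A fixed fraction shown twice | $m^{-1}$ |

The middle two designs use the same number of trials. By Eq 4, the order $1/m$ is reached exactly when the fraction of repeated stimuli is bounded away from zero.

### Other burst distributions

Let $\omega$ be the probability that planar Brownian motion started at 2 meets $K$ before the imaginary axis.

**Theorem 3.** *For any burst distribution satisfying our assumptions, with each stimulus shown once,*

$$R=m^{-\omega+o(1)}.$$

*We have $\omega=1$ if and only if all possible burst sizes are odd, and in that case $R\asymp1/m$.*

Thus the loss is not a property of the geometric distribution alone, and overdispersion by itself does not cause it.

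## Discussion

### Summary

Knowing the noise distribution substitutes for replication, as far as the order of the error is concerned, when spiking is Poisson. Even-sized bursts prevent this. For geometric bursts, Theorem 2 identifies how many repeats are needed before they help and how to combine them with unrepeated trials. The difficulty comes from the square-root scale: the average noise variance of untransformed counts is estimated by $F\bar Y$ with mean squared error $O(1/m)$.

### Relationship to prior methods

Eq 2 is due to Pospisil and Bair [5], following [1, 2]. That the variance of a square-root count departs from 1/4 at low rates has been known since Bartlett [6]. The alternating signs in Eq 3 come from the mechanism by which Good and Toulmin [8] extrapolate a Poisson sample to twice its size. Extrapolation beyond that range was developed by Orlitsky, Suresh and Wu [9].

The closest mathematical work is that of Polyanskiy and Wu [10]. They characterize minimax risks for averages of functions of latent parameters by convex duality. Using complex analysis, they evaluate these risks within logarithmic factors for the unseen species and distinct elements problems. Our two-prior reduction and the duality argument for Theorem 3 follow their approach. Their characterization concerns units observed through a common noise distribution. Theorem 2 requires combining units with different, unbounded numbers of observations, and it also determines the logarithmic factors. Lee and Kennedy [11] study unequal replication for a different target, a smooth binomial mixing density.

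Two further ingredients have classical origins. Exponential weighting of a boundary integral goes back to Carleman [12]. Lemma 5 is the beam-splitter identity of photon counting, and it is closely related to Koornwinder's positivity theorem for products of Laguerre polynomials [13].

### Further work

The upper bounds require a known burst distribution and independent counts. The lower bounds are worst-case statements. Those for Theorem 2 use sparse tuning, with a fraction of order $1/\ell$ of the stimuli evoking counts of order $\ell$. A fixed cap on every individual rate defines a different problem, as does choosing repeats after seeing responses. We have not optimized constants or tested the estimators on recordings.

## Materials and methods

### Assumptions and terminology

The letters $c,C$ denote positive constants that may change from line to line. We write $P_\lambda$ for the law of a count. For a signed measure $\Delta$ on rates, $\Delta P=\int P_\lambda\,\Delta(d\lambda)$ and $\widehat\Delta(s)=\int e^{-\lambda s}\Delta(d\lambda)$. For $\lambda>0$,

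$$V(\lambda)\le\mathrm E(\sqrt Y-\sqrt{\mathrm EY})^2\le \mathrm{Var}\,Y/\mathrm EY=F. \tag{6}$$

Since $\mu^2=\mathrm EY-V$, the continuous function $\mu$ takes every value in $[0,\infty)$.

### Decomposition of the noise variance

Let $\Pi$ be the measure on $(0,1)$ with $\Pi((0,z])=(\pi\log(1/z))^{-1/2}$. In the variable $t=-\log z$ it is $t^{-3/2}dt/(2\sqrt\pi)$, so $\sqrt y=\int(1-z^y)\Pi(dz)$. Writing $s=S(z)$ and $s'=S(z')$, we obtain

$$V(\lambda)=\iint\big[\mathrm E_\lambda(zz')^Y-e^{-\lambda(s+s')}\big]\Pi(dz)\Pi(dz'). \tag{7}$$

Because $b_1>0$, there is $s_1\in(1,2)$ such that $S$ has a smooth decreasing inverse $Z$ on $[0,s_1]$, with $Z(0)=1$ and $Z(s_1)>-1$. Let $\tau$ be the image of $\Pi\otimes\Pi$ under $s+s'$, restricted to $(s_1,2]$. On this region $z,z'\le Z(s_1-1)<1$, so $\tau$ is finite. Also $B(z)\le z$, so for small $\epsilon>0$,

$$\tau([2-2\epsilon,2])\ge\frac1{\pi\log(1/\epsilon)}. \tag{8}$$

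Set $U(\lambda)=\int e^{-\lambda s}\tau(ds)$.

**Lemma 1.** *There is a bounded function $v_0$ with $V(\lambda)=\mathrm E_\lambda v_0(Y)-U(\lambda)$.*

*Proof.* Define

$$v_0(y)=\iint\big[(zz')^y-Z(s+s')^y\,\mathbf 1_{\{s+s'\le s_1\}}\big]\Pi(dz)\Pi(dz').$$

The region $s+s'>s_1$ contributes at most the mass of $\tau$. On the remaining region, $Z(s)Z(s')-Z(s+s')$ is smooth and vanishes on both axes, so its absolute value is at most $Css'$. Moreover $|Z(s)|\le e^{-cs}$ on $[0,s_1]$. The integrand there vanishes for $y=0$, and for $y\ge1$ its absolute value is at most

$$Cy\,ss'e^{-c(y-1)(s+s')}.$$

Since $S(e^{-t})\asymp\min(t,1)$, we have $\int se^{-c(y-1)s}\Pi(dz)\le Cy^{-1/2}$. The integral defining $v_0$ therefore converges absolutely, with a bound independent of $y$. Eqs 1 and 7 give the identity. ∎

### From the noise variance to $r^2_{\rm ER}$

**Lemma 2.** *Uniformly on $\mathcal C$, Eq 2 has mean squared error at most $C\{m^{-1}+\mathrm E(\hat\sigma^2-\sigma^2)^2\}$.*

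*Proof.* The quantities $\kappa,\bar\mu,\mathrm E\bar Y,\sigma^2$ are bounded, and $d^2=\mathrm E\bar Y-\bar\mu^2-\sigma^2\ge d_0^2$. Let $\mathcal E$ be $1/m$ plus the sum of the absolute errors of $\hat\kappa,\bar X,\bar Y,\hat\sigma^2$. When $\mathcal E$ is below a small constant, the denominator of Eq 2 is at least $d_0^2/2$, and the error is at most $C\mathcal E$. Otherwise truncation gives the same bound. The first three estimates are unbiased, with variances at most $F/m$, $F/m$ and $FM/m$. ∎

For priors $G_0,G_1$ on the rate, let $\chi_j^2$ denote the divergence $\chi^2\big(\int P_\lambda^{\otimes j}dG_1\,\big\|\int P_\lambda^{\otimes j}dG_0\big)$.

**Lemma 3.** *(a) If at least half of the $n_l$ are at most 2, then $R\ge c/m$.*

*(b) Suppose $G_0,G_1$ have means at most $\Lambda_1$, a constant depending only on $B$, and second moments at most $\Lambda_2$, where $\Lambda_2\ge1$. Suppose also that*

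$$m\chi_1^2+\sum_l\chi^2_{n_l}\le0.01,\qquad \Gamma:=\int U\,d(G_1-G_0)\ge C_*\sqrt{\Lambda_2/m},$$

*where $C_*$ is a sufficiently large constant. Then $R\ge c\Gamma^2$.*

*Proof.* After changing the sign of $\nu$ if necessary, $\sum(\nu_i^+)^2\ge m/2$. On the $\lceil m/2\rceil$ stimuli with the largest $\nu_i$, fix rates such that $\mu_i=D\nu_i^+$. These stimuli contribute at least $D/4$ to $\kappa$ and, by Eq 6, at most $D^2+F$ to the average count. Call the other stimuli free. There are at least $m/3$ of them. We choose $D$ large in terms of $B$ and $d_0$, and then $M$ large in terms of $D$ and $B$. Note that $d\ge|\kappa|$.

(a) Some free stimulus has $|\nu_i|\le2$. Give it $\mu_i=\sqrt m$ or $\sqrt m+1$, and give the other free stimuli rate zero. Both configurations lie in $\mathcal C$. Between them, $\kappa$ and $\bar\mu$ change by $O(1/m)$, whereas $m^{-1}\sum\mu_i^2$ changes by at least $2/\sqrt m$. Thus $r^2_{\rm ER}$ changes by at least $c/\sqrt m$.

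By Eq 6, the two values of $\sqrt{\lambda_i}$ differ by at most $1+\sqrt F$. With probability at least 1/2, this stimulus is shown at most twice. Even if burst numbers were observed, the two experiments would have Hellinger affinity at least $\frac12e^{-(1+\sqrt F)^2}$. Le Cam's two-point bound proves (a).

(b) Draw the free rates independently from $G_0$ or from $G_1$. For any function $g$, the means of $g(Y)$ under the two priors differ by at most $(\chi_1^2\,\mathrm E_{G_0}g(Y)^2)^{1/2}$. Apply this to $\sqrt Y$ and $Y-v_0(Y)$, and use

$$\mu(\lambda)^2=\mathrm E_\lambda[Y-v_0(Y)]+U(\lambda).$$

Put $\varepsilon=\sqrt{\Lambda_2/m}$. The prior means of $\kappa$ and $\bar\mu$ change by at most $C\varepsilon$, and that of $m^{-1}\sum\mu_i^2$ increases by at least $\Gamma/3-C\varepsilon$. By Chebyshev's inequality, under either prior these three averages and $\mathrm E_\lambda\bar Y$ lie within $C\varepsilon$ of their prior means with probability at least 0.9.

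Since $U$ is bounded, a large $C_*$ makes $\varepsilon$ small both absolutely and relative to $\Gamma$. On the two events just described, $\lambda\in\mathcal C$ and $d_0\le\kappa\le d\le C$. The values of $r^2_{\rm ER}$ on the two events are therefore separated by at least $c\Gamma$.

The two laws of the data have total variation distance at most $\frac12\sqrt{e^{0.01}-1}<0.1$. An estimator with error below $c\Gamma/2$ with probability 0.9 throughout $\mathcal C$ would distinguish them with both error probabilities at most 0.2. This is impossible. ∎

### Proof of Theorem 1

For Poisson counts $S(z)=1-z$. The function $v_0(y)-\int(1-s)^y\tau(ds)$ is bounded because $s\le2$, and Lemma 1 shows that its mean is $V(\lambda)$. Comparing coefficients of $\lambda^y/y!$ in

$$e^\lambda V(\lambda)=\lambda e^\lambda-e^{-\lambda}\Big(\sum_i\sqrt i\,\frac{\lambda^i}{i!}\Big)^2$$

identifies this function with Eq 3. Hence $\hat\sigma^2$ is unbiased with variance $O(1/m)$, and Lemmas 2 and 3(a) finish the proof. ∎

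### Upper bound in Theorem 2

For geometric bursts, $S(z)=(1-z)/(1-pz)$, and its inverse is $Z(s)=(1-s)/(1-ps)$. Put

$$a=\frac{1+p}2,\qquad \beta=2+\frac{\log T}{2a},\qquad \rho=\frac{e^{-\beta/2}}{\beta\log\beta}.$$

Then $e^{2a\beta/j}\asymp T^{1/j}$ uniformly in $j\ge1$. Since $p/(1+p)=(F-1)/(2F)$, the right side of Eq 5 is of order $\rho^2T/m$. Also $\rho^2T\ge c$. By Lemmas 1 and 2, it suffices to estimate $\bar U=m^{-1}\sum U(\lambda_i)$ with mean squared error $C\rho^2T/m$ and to set

$$\hat\sigma^2=\frac1m\sum_iv_0(Y_i)-\hat U.$$

**An oscillatory integral.** We use van der Corput's lemma [14, Ch. VIII, §1.2]. On an interval where $\varphi'$ is monotone and $|\varphi'|\ge x$, it bounds $|\int e^{i\varphi}u|$ by $Cx^{-1}(\sup|u|+\int|u'|)$. If instead $|\varphi''|\ge x$, the same bound holds with $x^{-1/2}$ in place of $x^{-1}$.

**Lemma 4.** *Let $\beta\ge1$, $A\ge0$, $0\le\gamma\le1$ and $\varphi'(t)=\beta-A/(\gamma^2+t^2)$ for $t>0$. Let $\psi=t^3\psi_0$, where $|\psi_0|+|\psi_0'|+|\psi_0''|\le Ce^{-t}$. Then*

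$$\Big|\int_0^\infty e^{i\varphi}\psi\,dt\Big|\le C\beta^{-1/2}\min\Big\{1,\frac{1+A}\beta\Big\}\le C\frac{\sqrt{1+A}}\beta.$$

*Proof.* First take any amplitude $u$ with $u(0)=0$ and $|u|+|u'|\le Ce^{-t/2}$. The ray on which $\varphi'\ge\beta/2$ contributes $O(1/\beta)$. Elsewhere $A/(\gamma^2+t^2)>\beta/2$, so $\varphi''\ge\beta t/(1+t^2)$.

On the part of this second region inside $[2^k,2^{k+1}]$, we have $\varphi''\ge\beta2^{-|k|}/4$ and $\sup|u|+\int|u'|\le C2^{-|k|}$. Summing over $k\in\mathbb Z$ gives $|\int e^{i\varphi}u|\le C\beta^{-1/2}$.

This applies to $\psi$, $\psi'$ and $\psi/(\gamma^2+t^2)$, uniformly in $\gamma$. The other bound follows from $\int(e^{i\varphi}\psi)'=0$, that is,

$$i\beta\int e^{i\varphi}\psi=\int e^{i\varphi}\Big(\frac{iA\psi}{\gamma^2+t^2}-\psi'\Big).\qquad∎$$

**Interpolation between one trial and $j$ trials.** Fix $j\in\{2,3,\dots,\infty\}$ and consider the strip $a/j<\mathrm{Re}\,w<a$. If $s\in(1/a,2]$, the point $w_0=1/s$ lies in this strip. Let $w_1=(a+1/2)/2$, and define

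$$\Theta(w)=\Big[\frac{(w-a)(w-a/j)}{(w+1)^2}\Big]^3,\qquad \Theta_s(w)=\begin{cases}\Theta(w)/\Theta(w_0),&w_0\le w_1,\\ 1,&w_0>w_1.\end{cases}$$

Let $\mathfrak h_s$ be the harmonic measure of the strip seen from $w_0$. On the two edges, define the finite complex measure

$$\Omega_j(dw)=\int_{(1/a,2]}e^{\beta(w-1/s)}\,\Theta_s(w)\,\mathfrak h_s(dw)\,\tau(ds).$$

The function $e^{-\lambda/w}e^{\beta(w-w_0)}\Theta_s(w)$ is bounded and analytic in the strip. Poisson's formula therefore gives

$$\int e^{-\lambda/w}\,\Omega_j(dw)=\int_{(1/a,2]}e^{-\lambda s}\tau(ds). \tag{9}$$

The map $\zeta(w)=(w-1)/(w-p)$ satisfies $S(\zeta(w))=1/w$ and has modulus 1 on $\mathrm{Re}\,w=a$. Also $|Z(s)|\le1$ for $0\le s\le1/a$. Define

$$f_j(y)=\int_{(s_1,1/a]}Z(s)^y\tau(ds)+\int_{\mathrm{Re}\,w=a}\zeta(w)^y\,\Omega_j(dw),$$

$$g_j(y)=\int_{\mathrm{Re}\,w=a/j}\zeta(jw)^y\,\Omega_j(dw)\qquad(j<\infty).$$

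Both are real by conjugation symmetry. If $Y^{(j)}$ is the total of $j$ counts at rate $\lambda$, then $\mathrm E\,\zeta(jw)^{Y^{(j)}}=e^{-\lambda/w}$ on the left edge. Hence Eq 9 gives

$$U(\lambda)=\mathrm E_\lambda f_j(Y)+\mathrm E_\lambda g_j(Y^{(j)})\qquad(j<\infty). \tag{10}$$

**Size of the coefficients.** We claim that, uniformly in $j$,

$$|f_j(y)|\le C\rho\sqrt{T(1+y)},\qquad |g_j(y)|\le C\rho\sqrt{T^{1/j}(1+y/j)}, \tag{11}$$

$$|U(\lambda)-\mathrm E_\lambda f_\infty(Y)|\le C\rho\beta^{-1/2}(1+\lambda). \tag{12}$$

Write an edge as $w=a/k+it$, with $k=1$ or $j$. For finite $k$,

$$\zeta(kw)^y=(-1)^ye^{-2iy\arctan(t/\gamma)},\qquad\gamma=\frac{1-p}{2k}.$$

Together with $e^{i\beta t}$, this has the phase of Lemma 4 with $A=(1-p)y/k$. For $k=\infty$, the factor $e^{-\lambda/w}=e^{i\lambda/t}$ gives that phase with $\gamma=0$ and $A=\lambda$. The integrals over $t<0$ are the conjugates of those over $t>0$.

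If $w_0\le w_1$, its distance from both edges is bounded below uniformly in $j$. The densities of $\mathfrak h_s$ are

$$\frac{\sin\vartheta}{2b\,[\cosh(\pi t/b)\pm\cos\vartheta]},\qquad b=a-a/j,\quad\vartheta=\frac{\pi(w_0-a/j)}b.$$

Their products with $\Theta_s$ therefore satisfy the amplitude condition of Lemma 4.

It remains to integrate the factor $e^{a\beta/k}e^{-\beta/s}$ against $\tau$. In the variables of Eq 7,

$$\frac1{s+s'}-\frac12\ge\frac{B(z)+B(z')}4\ge\frac{(1-p)(z+z')}4.$$

Splitting each $z$ integral at $\beta^{-1/2}$ gives

$$\int e^{-\beta/s}\tau(ds)\le Ce^{-\beta/2}\big[(\log\beta)^{-1/2}+e^{-c\sqrt\beta}\big]^2\le C\beta\rho.$$

With Lemma 4, this gives the claimed bounds for the part $w_0\le w_1$. The part $w_0>w_1$ contributes at most $Ce^{a\beta/k}e^{-\beta w_1}\le Ce^{a\beta/k}\rho\beta^{-1/2}$. The first integral in $f_j$ is at most $C\le C\rho\sqrt T$. This proves Eqs 11 and 12.

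**The estimator.** If $T=m/\log m$, take $\hat U=m^{-1}\sum f_\infty(Y_i)$. On $\mathcal C$, its variance is at most $C\rho^2T/m$. Its squared bias is at most $C\rho^2/\beta\le C\rho^2T/m$.

If $T<m/\log m$, equality holds in Eq 4, so the weights $\theta_l=T^{1-1/n_l}/m$ sum to 1 over $n_l\ge2$. Let $Y^{\rm tot}_l$ be the total count of the stimulus assigned to entry $l$ of the design. Take

$$\hat U=\sum_{l:\,n_l\ge2}\theta_l\Big[\frac1m\sum_if_{n_l}(Y_i)+g_{n_l}(Y_l^{\rm tot})\Big].$$

Each entry receives a uniformly distributed stimulus, so Eq 10 shows that $\hat U$ is unbiased. By Eq 11, the terms containing $f$ have total variance at most $C\rho^2T/m$.

For the terms containing $g$, condition on the permutation $\varpi$. Hoeffding's formula [15] gives $\mathrm{Var}\sum_la_{l,\varpi(l)}\le(m-1)^{-1}\sum_{l,i}a_{li}^2$ for any real array. Applying this to the conditional means and adding the conditional variances bounds the variance of these terms by

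$$3\sum_{l:\,n_l\ge2}\theta_l^2\,\mathrm E\,g_{n_l}(Y^{\rm tot}_l)^2\le C\rho^2\sum_{l:\,n_l\ge2}\theta_l^2T^{1/n_l}=C\rho^2T/m.\qquad∎$$

### Lower bound in Theorem 2

For bounded $\beta$, Lemma 3(a) suffices, so assume that $\beta$ is large. An estimator may use the individual counts for a stimulus as well as their total. We first show that all of them can be simulated from one auxiliary count.

**Reduction of repeated trials to one count.** Let $\lambda_0=p/(1-p)$, and let $Q_\lambda$ be the law with generating function $\frac{1-p}{1-pz}e^{-\lambda S(z)}$. We use the Laguerre generating function and the Hille–Hardy formula [16, §5.1]:

$$\sum_yL_y(x)q^y=\frac{e^{-xq/(1-q)}}{1-q},\qquad \sum_yL_y(x)^2q^y=\frac{e^{-2xq/(1-q)}}{1-q}I_0\Big(\frac{2x\sqrt q}{1-q}\Big). \tag{13}$$

**Lemma 5.** *For each $j\ge1$, a randomization that does not depend on $\lambda$ transforms $Q_{j\lambda}$ into $P_{\lambda_0+\lambda}^{\otimes j}$.*

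*Proof.* The geometric factor in $Q_\lambda$ is compound Poisson, with jumps of size $k$ at rate $p^k/k$. The corresponding rates in $P_{\lambda_0}$ are $p^k$. Adding independent jumps at rates $p^k(1-1/k)$ thus transforms $Q_\lambda$ into $P_{\lambda_0+\lambda}$. It remains to produce $Q_\lambda^{\otimes j}$.

Let $W$ be a standard complex Gaussian vector in $\mathbb C^j$, and let $\xi=\sqrt{\lambda/\lambda_0}$. By Eq 13 and the binomial expansion,

$$Q_\lambda(y)=(1-p)p^ye^{-\lambda}L_y(-\xi^2)=(1-p)p^ye^{-\lambda}\,\mathrm E|\xi+W_1|^{2y}/y!.$$

The monomials $e_{\mathbf y}(x)=\prod_lx_l^{y_l}/\sqrt{y_l!}$ are orthonormal under the law of $W$. Choose an orthogonal matrix $O$ with $O\mathbf 1=(\sqrt j,0,\dots,0)$. Then

$$e_{\mathbf y}(x)=\sum_{|\mathbf t|=|\mathbf y|}u_{\mathbf{yt}}\,e_{\mathbf t}(Ox),$$

where $(u_{\mathbf{yt}})$ is unitary in each degree.

Substitute $x=\xi\mathbf 1+W$. Distinct indices $\mathbf t$ of equal degree differ in some coordinate after the first, and those coordinates of $Ox$ are independent centered complex Gaussians. The terms on the right are therefore orthogonal. Taking mean squared moduli and multiplying by $(1-p)^jp^{|\mathbf y|}e^{-j\lambda}$ gives

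$$\prod_lQ_\lambda(y_l)=\sum_{|\mathbf t|=|\mathbf y|}|u_{\mathbf{yt}}|^2\,Q_{j\lambda}(t_1)\prod_{l\ge2}Q_0(t_l).$$

Since $\sum_{\mathbf y}|u_{\mathbf{yt}}|^2=1$, this is the required randomization. ∎

**Two priors.** Let $\epsilon=1/\beta$ and $H(d\lambda)=\epsilon e^{-\epsilon\lambda}d\lambda$, and put

$$\Delta(d\lambda)=\sqrt\beta\,\big[J_0(2\sqrt{\beta\lambda})-e^{-\beta^2}\big]H(d\lambda).$$

Integrating the Bessel series term by term gives

$$\widehat\Delta(s)=\frac{\sqrt\beta\,\epsilon}{s+\epsilon}\big[e^{-\beta/(s+\epsilon)}-e^{-\beta^2}\big]. \tag{14}$$

This vanishes at zero and is nonnegative for $s\ge0$. Since $|J_0(x)|\le x^{-1/2}$, we have $|\Delta|\le H^*:=[1+(\beta/\lambda)^{1/4}]H$, a measure of mass less than 3.

Let $G_0$ be $H^*/\beta$ with the remaining probability placed at zero, and let

$$G_1=G_0+\eta\Delta,\qquad \eta^2=\frac{c_1T}{m\beta}.$$

Because $T\le m/\log m$, a small constant $c_1$ ensures $\eta\le1/\beta$. Thus $G_1$ is a probability measure with $G_1\le2G_0$. Both priors have mean at most 4 and second moment at most $C\beta$. We apply Lemma 3(b) to their translates by $\lambda_0$.

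**The priors are hard to distinguish.** Fix $j\ge1$, and set

$$q=\frac{j+p\epsilon}{j+\epsilon},\qquad x=\frac{\beta(1-p/q)}{j+\epsilon}.$$

We have $\epsilon+jS(z)=(j+\epsilon)(1-qz)/(1-pz)$. Comparing generating functions by means of Eqs 13 and 14 gives

$$\int Q_{j\lambda}(y)\,H(d\lambda)=(1-q)q^y,$$

$$\int Q_{j\lambda}(y)\,\Delta(d\lambda)=(1-q)q^y\sqrt\beta\,\big[e^{-\beta/(j+\epsilon)}L_y(x)-e^{-\beta^2}\big].$$

The bracket has mean zero under the first distribution, so deleting its constant term can only increase its second moment. Lemma 5, the inequality $G_0\ge H/\beta$ and Eq 13 now yield

$$\chi_j^2\le\beta^2\eta^2e^{-2\beta/(j+\epsilon)}e^{-2xq/(1-q)}I_0(u),\qquad u=\frac{2x\sqrt q}{1-q}=\frac{2\beta^2j}{(j+\epsilon)\sqrt q}\ge\beta^2.$$

We use $I_0(u)\le e^u/\sqrt u$ and

$$u-\frac{2xq}{1-q}=\frac{2x\sqrt q}{1+\sqrt q}\le x\le\frac{(1-p)\beta}{j+\epsilon}.$$

Since $\beta/(j+\epsilon)\ge\beta/j-1$, it follows that for every $j$,

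$$\chi_j^2\le\beta\eta^2e^{-2a\beta/(j+\epsilon)}\le e^2\beta\eta^2T^{-1/j}=\frac{e^2c_1}m\,T^{1-1/j}.$$

By Eq 4, $m\chi_1^2+\sum_l\chi^2_{n_l}\le3e^2c_1$, which is at most 0.01 for small $c_1$.

**The priors give different answers.** On $[2-2/\beta,2]$, Eq 14 is at least $c\beta^{-1/2}e^{-\beta/2}$. Its nonnegativity elsewhere and Eq 8 give

$$\Gamma=\eta\int e^{-\lambda_0s}\widehat\Delta(s)\,\tau(ds)\ge\frac{c\,\eta\,e^{-\beta/2}}{\sqrt\beta\log\beta}\ge c\rho\sqrt{T/m}.$$

Since $\rho^2T\asymp e^{p\beta}/(\beta\log\beta)^2$, this exceeds any fixed multiple of $\sqrt{\beta/m}$ once $\beta$ is large. Lemma 3(b) gives $R\ge c\rho^2T/m$, completing the proof of Theorem 2. ∎

### Proof of Theorem 3

The set $K$ is compact, connected and symmetric about the real axis. It contains 1 and lies in the disc $|s-1|\le1$. Consequently $\omega=1$ exactly when $2\in K$, that is, when $B(z)=-1$ for some $|z|\le1$. This requires $z^j=-1$ whenever $b_j>0$. As $b_1>0$, it holds exactly when all burst sizes are odd.

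For $\mathrm{Re}\,s>0$, let $h(s)$ be the probability that Brownian motion from $s$ meets $K$ before the imaginary axis. This function is continuous and superharmonic, and it is harmonic off $K$.

We first check that $h\ge\omega$ on $[1,2]$. For $0<c<\omega$, the component of $\{h>c\}$ containing 2 meets $K$, by the maximum principle. It therefore contains the connected set $K\setminus\{0\}=S(\{|z|\le1,\ z\ne1\})$, and hence a path from 1 to 2. This path and its reflection contain or enclose every point of $[1,2]$. The minimum principle gives $h>c$ at those points.

**Upper bound.** Put $\delta=m^{-1/2}$. Apply the Hahn–Banach distance formula in $C_0[0,\infty)\oplus_1c_0$ to the subspace of pairs $(\lambda\mapsto\mathrm E_\lambda g,\ \delta g)$, with $g$ finitely supported. It gives

$$\inf_g\Big\{\sup_\lambda|\mathrm E_\lambda g-U(\lambda)|+\delta\|g\|_\infty\Big\}=\sup\Big\{\int U\,d\Delta:\ \|\Delta\|_1\le1,\ \|\Delta P\|_1\le\delta\Big\},$$

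where $\|\cdot\|_1$ is total absolute mass.

For any such $\Delta$, we have $|\widehat\Delta|\le1$ on the right half-plane, and Eq 1 gives $|\widehat\Delta|\le\delta$ on $K$. Subharmonicity of $\log|\widehat\Delta|$ implies $|\widehat\Delta(s)|\le\delta^{h(s)}$. The supremum is therefore at most $C\delta^\omega$. For a nearly optimal $g$, the estimator $m^{-1}\sum g(Y_i)$ has bias and standard deviation at most $Cm^{-\omega/2}$. Lemmas 1 and 2 give $R\le Cm^{-\omega}$. If $\omega=1$, Lemma 3(a) matches this bound.

**Lower bound when $\omega<1$.** Fix $\delta>0$ with $\omega+2\delta<1$. Constants below may depend on $\delta$. Let $h_\alpha$ be the probability of meeting $K$ before the line $\mathrm{Re}\,s=-\alpha$. As $\alpha\downarrow0$, we have $h_\alpha(2)\downarrow\omega$, because Brownian motion almost surely first meets the imaginary axis away from zero and crosses it immediately. Choose $\alpha$ with $h_\alpha(2)<\omega+\delta$.

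The hitting probability of a nondegenerate continuum equals 1 on the continuum and is the Green potential of a finite measure on it [17]. Here the measure is symmetric under conjugation, and the Green function is $\log|(s+\bar\zeta+2\alpha)/(s-\zeta)|$. Approximate the measure weakly by equal masses $1/A$ at finitely many points $\zeta_k\in K$, chosen in conjugate pairs. The Green function is lower semicontinuous on $K\times K$ and continuous in $\zeta\in K$ at $s=2$. For a sufficiently close approximation, the product

$$\mathcal B(s)=\prod_k\frac{s-\zeta_k}{s+\bar\zeta_k+2\alpha}$$

therefore satisfies

$$|\mathcal B|<e^{-(1-\delta)A}\ \text{ on }K,\qquad |\mathcal B(2)|>e^{-(\omega+\delta)A}. \tag{15}$$

By continuity, the first inequality also holds on $S(\{|z|\le r_1\})\subset\{\mathrm{Re}\,s>-\alpha\}$ for some $r_1>1$. The second holds on an interval around 2.

Set $N=\lceil\log m/(4(1-\delta)A)\rceil$, and define a real signed density $\Delta$ by

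$$\widehat\Delta(s)=\mathcal B(s)^{2N}\frac{s}{(s+2\alpha)^3}.$$

Its total mass is zero, and $\widehat\Delta\ge0$ on the positive axis. Laplace inversion on $\mathrm{Re}\,s=-\alpha$, where $|\mathcal B|=1$, gives $|\Delta(\lambda)|\le Ce^{-\alpha\lambda}$ uniformly in $N$. Cauchy's estimate for $\widehat\Delta(S(z))$ and Eq 15 give $|\Delta P(y)|\le Cm^{-1/2}r_1^{-y}$.

Choose $0<\epsilon<\min(\alpha,1,r_1^2-1)$, and take

$$G_0=(1-\epsilon)\,\delta_{\{0\}}+\epsilon^2e^{-\epsilon\lambda}d\lambda,\qquad G_1=G_0+\eta\Delta,$$

where $\delta_{\{0\}}$ is a unit mass at zero. For a small constant $\eta$, both are probability measures with mean at most 2 and bounded second moment.

Let $u_y$ be the probability that the partial sums of an infinite sequence of burst sizes visit $y$. Then $u_y\ge b_1^y$, and $u_y\to1/B'(1)$ by the renewal theorem, so $\inf_y u_y>0$. A count of $y$ contains at most $y$ bursts, which gives

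$$G_0P(y)\ge\epsilon^2(1+\epsilon)^{-y-1}u_y.$$

Hence $\chi_1^2\le C\eta^2/m$, and a small $\eta$ meets the divergence condition of Lemma 3(b). Finally, Eqs 8 and 15 give

$$\Gamma=\eta\int\widehat\Delta\,d\tau\ge c\,m^{-(\omega+\delta)/(2(1-\delta))}\gg m^{-1/2}.$$

Thus $R\ge c\,m^{-(\omega+\delta)/(1-\delta)}$ for all large $m$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

## References

1. Sahani M, Linden JF. How linear are auditory cortical responses? Advances in Neural Information Processing Systems 15. 2003; 125–132.
2. Haefner RM, Cumming BG. An improved estimator of variance explained in the presence of noise. Advances in Neural Information Processing Systems 21. 2008; 585–592.
3. Schoppe O, Harper NS, Willmore BDB, King AJ, Schnupp JWH. Measuring the performance of neural models. Frontiers in Computational Neuroscience. 2016; 10:10.
4. Maier A, Gruaz L, Schrimpf M, Brea J. Accuracy of noise ceiling estimators for brain scores. arXiv:2611.32792. 2026.
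5. Pospisil DA, Bair W. The unbiased estimation of the fraction of variance explained by a model. PLoS Computational Biology. 2021; 17(8):e1009212.
6. Bartlett MS. The square root transformation in analysis of variance. Supplement to the Journal of the Royal Statistical Society. 1936; 3:68–78.
7. Anscombe FJ. The transformation of Poisson, binomial and negative-binomial data. Biometrika. 1948; 35:246–254.
8. Good IJ, Toulmin GH. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika. 1956; 43:45–63.
9. Orlitsky A, Suresh AT, Wu Y. Optimal prediction of the number of unseen species. Proceedings of the National Academy of Sciences. 2016; 113:13283–13288.
10. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
11. Lee J, Kennedy EH. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135. 2026.
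12. Aizenberg L. Carleman's Formulas in Complex Analysis. Kluwer; 1993.
13. Koornwinder T. Positivity proofs for linearization and connection coefficients of orthogonal polynomials satisfying an addition formula. Journal of the London Mathematical Society (2). 1978; 18:101–114.
14. Stein EM. Harmonic Analysis. Princeton University Press; 1993.
15. Hoeffding W. A combinatorial central limit theorem. Annals of Mathematical Statistics. 1951; 22:558–566.
16. Szegő G. Orthogonal Polynomials. 4th ed. American Mathematical Society; 1975.
17. Port SC, Stone CJ. Brownian Motion and Classical Potential Theory. Academic Press; 1978.
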